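# Depth Creates Data Uniformity, with Global Convergence of Gradient Descent at Nearly Minimal Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The geometry of the training inputs enters almost every convergence guarantee for neural networks. For $N$ arbitrary inputs with minimum distance $h_{\min}$, existing guarantees require at least $N$ neurons, and the explicit ones pay a power of $1/h_{\min}$. Guarantees with about $\sqrt N$ neurons require random inputs. We prove global convergence without either restriction. Consider a normalized residual network of width $\lceil\sqrt N\rceil$, followed by one hidden layer of width $\tilde O(\sqrt N)$, with i.i.d. Gaussian weights and standard output scaling. For arbitrary distinct inputs and arbitrary bounded labels, gradient descent on the last hidden layer reaches loss $\epsilon$ in $\tilde O(\sqrt N\log(1/\epsilon))$ steps, once the depth exceeds $(1+o(1))L_*+O(\log N)$. Here $L_*=2\log(2/h_{\min})/\log\chi$, and $\chi>1$ is an explicit constant of the activation. For inverse-polynomial separation the hidden layers have $\tilde O(\sqrt N)$ neurons and $\tilde O(N)$ weights, and both counts are optimal up to logarithms. The depth $L_*$ is a threshold for every input set: at depth $(1-\alpha)L_*$, some labels require $h_{\min}^{-\alpha+o(1)}/\mathrm{poly}(N)$ steps. The proof has two parts. Random layers far narrower than $N$ make any dataset uniform in a precise spectral sense. On uniform data, the symmetry between neurons controls the whole training trajectory.

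## 1 Introduction

Training sets contain clusters and near-duplicates, and it is natural to ask what these cost in optimization. Wang and Gu (2025) proposed the minimum pairwise distance $h_{\min}$ as a measure of data uniformity. They studied normalized residual networks with little more than one parameter per constraint, proved that gradient descent (GD) approaches a stationary point, and bounded its guaranteed contraction rate from above in terms of $h_{\min}$.

Two questions remain. Does a network of nearly minimal size reach *zero* loss, at an explicit rate, on data that are not uniform? And is $h_{\min}$ the quantity that decides this?

We answer both for a residual network whose last hidden layer does the learning. The lower layers are frozen or trained with very small learning rates. The training problem is nonconvex, and the trained layer has far fewer neurons than there are samples.

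- On the data side, we define a deterministic notion of uniformity (Definition 1). About $L_*+O(\log N)$ random layers of width $\sqrt N$ make every dataset uniform (Theorem 1).
- On the optimization side, GD converges linearly to zero loss on uniform features, for all bounded labels, with $\tilde O(\sqrt N)$ neurons (Theorem 2). No output multiplier or duplicated initialization is used.
- Together these give our main result: global convergence on arbitrary data at nearly minimal size (Theorem 3). The width and the number of steps depend on $h_{\min}$ only through $\log\log(1/h_{\min})$.
- The leading term $L_*$ of the depth is necessary for every input set when the lower layers are frozen (Theorem 4). Thus $h_{\min}$ alone determines the critical depth to leading order.

## 2 Related work

**Data uniformity.** Wang and Gu (2025) relate $h_{\min}$ to sampling bias, training speed and approximation error. Their Polyak–Łojasiewicz constants are positive but have no lower bound, so their theorem does not give zero loss. Convergence for general architectures is studied further by Wang (2026) and, for stationary points, by Mu and Klabjan (2026).

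**Convergence on separated data.** Allen-Zhu et al. (2019) and Zou and Gu (2019) prove global convergence with widths polynomial in $N$ and the inverse separation. Oymak and Soltanolkotabi (2020) need width of order at least $N^9/h_{\min}^4$ for separated data. Du et al. (2019), Kawaguchi and Huang (2019) and Nguyen (2021) have data-dependent rates and require a layer with at least $N$ neurons.

**Minimal overparameterization.** For random inputs and standard scaling, Oymak and Soltanolkotabi (2020) need order $N^2$ weights, and they ask whether order $N$ suffices. Daniely (2020a,b) memorizes random binary-labeled data with $\tilde O(N)$ weights. Montanari and Zhong (2022) and Bombari et al. (2022) show that the neural tangent kernel (NTK) is nondegenerate at this size. Bombari et al. also prove convergence of GD, after duplicating neurons and multiplying the output variance by a polynomial in $N$. All these results use i.i.d. high-dimensional inputs.

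**Signal propagation.** The correlation map and its expansion rate $\chi$ go back to Poole et al. (2016) and Daniely et al. (2016). The work closest to ours is Agarwal et al. (2021), who show that depth $O(\log(N/h_{\min}))$ makes the infinite-width kernels well conditioned; see also Xiao et al. (2020). The idea that logarithmic depth repairs poor separation is theirs. Their finite-width guarantee for a frozen body needs width $\mathrm{poly}(N,1/h_{\min})$. At width $\sqrt N$ the Gram matrix has rank about $\sqrt N$, so it cannot approximate its infinite-width limit spectrally.

**Memorization.** Vershynin (2020), Rajput et al. (2021) and Vardi et al. (2022) construct small networks that memorize separated data with discrete labels. Vershynin also uses random layers to decorrelate the inputs. These constructions do not use GD.

## 3 Preliminary

We write $|\cdot|$ for the Euclidean norm (the Frobenius norm for weight matrices) and $\|\cdot\|$ for the operator norm. The entrywise product is $\circ$, the all-ones vector is $\mathbf 1$, and $\tau(v)=v/|v|$. The variable $\gamma$ is standard normal. Constants $c,C>0$ depend only on the activation. Throughout,
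$$d=\lceil\sqrt N\rceil,\qquad T=I_N+\mathbf 1\mathbf 1^\top/d .$$

### 3.1 Activation and expansion rate

**Assumption 1 (Activation).** The function $\sigma$ is odd, $c_\sigma:=\mathbb E\sigma'(\gamma)\ne0$, and for some $M\ge1$ we have $\sup_{\mathbb R}|\sigma^{(n)}|\le M^{n+1}n!$ for all $n\ge0$.

By Cauchy's estimates this holds for $\tanh$, $\mathrm{erf}$, $\arctan$ and $\sin$. The expansion rate of one layer is
$$\chi=\frac{1+\mathbb E\sigma'(\gamma)^2}{1+\mathbb E\sigma(\gamma)^2}.$$
Since $\sigma$ is centered and nonlinear, the Gaussian Poincaré inequality is strict and $\chi>1$.

### 3.2 Uniform point sets

**Definition 1 (Uniformity).** Let $U\in\mathbb R^{d\times N}$ have unit columns $u_i$, and let $G=U^\top U$. We call $U$ *$A$-uniform* if

- **(U1)** $G_{ij}^2\le A/d$ for $i\ne j$;
- **(U2)** every submatrix of at most $d$ columns of $U$ has operator norm at most $\sqrt A$;
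- **(U3)** $G^{\circ2}\preceq A\,T$;
- **(U4)** $UU^\top\succeq (d/A)I_d$.

Conditions (U1) and (U2) exclude close pairs and clusters. Condition (U3) says that no quadratic function other than a constant is overrepresented. Condition (U4) says that no direction is missing.

## 4 Theory

**Assumption 2 (Data).** The inputs $x_1,\dots,x_N$ are distinct points of the unit ball of $\mathbb R^{d_{\rm in}}$, and $y_i\in[-1,1]$.

No distribution is assumed. Define
$$h_{\min}=\min_{i\neq j}|x_i-x_j|,\qquad L_*=\frac{2\log(2/h_{\min})}{\log\chi}.$$

**Network, loss and algorithm.** The network is
$$u_0(x)=\tau\big(V_0(x,1)\big),\qquad u_\ell=\tau\Big(u_{\ell-1}+\tfrac1{\sqrt d}\,\sigma(V_\ell u_{\ell-1})\Big)\quad(1\le\ell\le L),$$
$$f(x)=\frac1{\sqrt m}\sum_{k=1}^m a_k\,\sigma\big(w_k\cdot u_L(x)\big).$$
The *body* consists of $V_0\in\mathbb R^{d\times(d_{\rm in}+1)}$ and $V_1,\dots,V_L\in\mathbb R^{d\times d}$. The *head* is the matrix $W\in\mathbb R^{m\times d}$ with rows $w_k$. All their entries start as independent $\mathcal N(0,1)$ variables, and the $a_k$ are fixed signs.

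The residuals are $r_i=f(x_i)-y_i$ and the loss is $\mathcal L=\frac12|r|^2$. GD uses step size $\eta$ for $W$ and $\eta_\ell$ for $V_\ell$. We fix $\delta\in(0,1/2)$ and set $\Lambda=\log(NLm/\delta)$.

### 4.1 Minimum distance $h_{\min}$ vs depth

**Theorem 1.** Under Assumptions 1 and 2 there is a constant $C$ with the following property. If $N\ge\Lambda^C$ and
$$L\ge(1+N^{-1/5})L_*+C\log N,\tag{1}$$
then with probability at least $1-\delta$ the matrix $(u_L(x_1),\dots,u_L(x_N))$ is $\Lambda^C$-uniform at initialization.

The inputs may lie on a line or in one tiny cluster. The outputs need not be close to independent, since they have $Nd$ coordinates while the residual layers contain only about $NL$ random numbers. We show instead that each defect of uniformity contracts from one layer to the next. The proof is in Appendix B.

### 4.2 Optimization: global convergence at nearly minimal size

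**Theorem 2.** Under Assumption 1 there are constants $C,\lambda>0$ with the following property. Let the features $u_L(x_i)$ be the columns of a fixed $A$-uniform matrix, where
$$A\ge C\log(m/\delta),\qquad d\ge A^C,\qquad m\ge A^Cd .$$
Train $W$ with $\eta=1/(A^2d)$. For every $y\in[-1,1]^N$, with probability at least $1-\delta$,
$$\mathcal L_t\le(1-\lambda\eta)^t\mathcal L_0\qquad\text{for all }t\ge0 .$$

Our main theorem combines the two results.

**Theorem 3.** Under Assumptions 1 and 2 there are constants $C_1,C_2,\lambda>0$ with the following property. Suppose that $L$ satisfies (1), and that
$$N\ge\Lambda^{C_2},\qquad m\ge\Lambda^{C_2}\sqrt N,\qquad \eta=\frac1{\Lambda^{C_1}d},\qquad 0\le\eta_\ell\le\eta\, m^{-C_2}C_2^{-(L-\ell)} .$$
Then with probability at least $1-\delta$,
$$\mathcal L_t\le\Big(1-\frac{\lambda}{\Lambda^{C_1}\lceil\sqrt N\rceil}\Big)^t\mathcal L_0\qquad\text{for all }t\ge0 .$$

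The network has $(L+1)d+m$ neurons and $Ld^2+md$ weights outside $V_0$. These counts are $\tilde O(\sqrt N)$ and $\tilde O(N)$ whenever $h_{\min}\ge e^{-\mathrm{polylog}N}$. The same proof works when $V_0$ has only $C\Lambda$ nonzero rows, which gives $\tilde O(N+d_{\rm in})$ weights in total.

**Remark 1 (Failure of the usual NTK argument).** The standard proof needs a well-conditioned Jacobian on a whole ball around the initialization, of radius at least $c|r_0|$. This radius is typically of order $\sqrt N$. For $\sigma=\tanh$, adding $(\log N)\,u_L(x_1)$ to every $w_k$ saturates all neurons on $x_1$ and makes the Jacobian nearly singular. That point is at distance only $\sqrt m\log N=\tilde O(N^{1/4})$. A proof at this width must therefore use information about the trajectory.

**Remark 2 (Biased sampling).** Suppose the inputs are i.i.d. with density at most $B$ times the uniform density on the ball. A union bound, as in Theorem 1 of Wang and Gu (2025), gives $h_{\min}\ge(\delta/(BN^2))^{1/d_{\rm in}}$ with probability at least $1-\delta$. A bias $B$ thus costs at most $O(d_{\rm in}^{-1}\log B)$ extra layers.

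The proof of Theorem 2 treats the trajectory as a function of the Gaussian initialization. It splits each relevant quantity into its average over neurons and a fluctuation. The fluctuations sum to zero under cyclic shifts of the neurons, and a rotation argument (Lemma 2) bounds all of them at once. Half of the averages are small because $\sigma$ is odd. The others act through a common shift of all neurons, which relaxes very quickly by (U4). Details are in Appendix C.

### 4.3 Lower bounds: size and depth

A locally Lipschitz map $\mathbb R^P\to\mathbb R^N$ with $P<N$ has a null image. Fitting all real labels therefore needs $N$ parameters, and hence $\Omega(\sqrt N)$ neurons when $d_{\rm in}\le\sqrt N$. The next theorem concerns depth.

**Theorem 4.** Let Assumptions 1 and 2 hold, with $N\ge\Lambda^C$ and $m\ge d$, and freeze the body. Suppose that the labels of some closest pair of inputs differ by at least $1$, and that $L\le(1-\alpha)L_*$ with $\alpha\in(0,1)$. With probability at least $1-\delta$, every head with $\mathcal L\le1/32$ satisfies
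$$\|W\|\ge c\,(2/h_{\min})^{\alpha-N^{-1/5}},$$
and GD with any step sizes in $[0,1]$ needs at least $c\,(2/h_{\min})^{\alpha-N^{-1/5}}/(N\sqrt m)-1$ steps to reach such a head.

Suppose that $m\le\mathrm{poly}(N)$ and $\log(1/h_{\min})/\log N\to\infty$, within the range of Theorem 3. Then the least depth at which all labels can be fitted in polynomially many steps is $(1+o(1))L_*$, whatever the rest of the input geometry.

## 5 Discussion and conclusion

A network of nearly minimal size can be trained to zero loss on arbitrary distinct inputs. The cost of non-uniform data is $2/\log\chi$ layers per unit of $\log(1/h_{\min})$. This also gives max–min data selection a precise role: among subsets of a given size, it minimizes $L_*$.

The result has limits. The body learning rates in Theorem 3 are so small that the body is effectively frozen, and a common learning rate for all layers remains open. A typical head neuron moves by at most an inverse-polylogarithmic fraction of its norm, so this is not a theorem about mean-field feature learning. The proof uses oddness of $\sigma$ and does not cover attention. The logarithmic exponents are not optimized.

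# Appendix

## A Preliminary properties and tools

We freely use the scalar Hoeffding and Bernstein inequalities, Gaussian concentration, symmetrization, Kahane's inequality, and the standard norm bound for Gaussian matrices. We also need the following facts.

**(F1) Schur products.** If $X,Y\succeq0$, then $X\circ Y\succeq0$ and $\|X\circ Y\|\le\|X\|\max_iY_{ii}$.

**(F2) Hermite expansion** (Daniely et al., 2016). For bounded $\phi$, unit vectors $u,u'$ and standard Gaussian $w$,
$$\mathbb E\,\phi(w\cdot u)\phi(w\cdot u')=k_\phi(u\cdot u'),\qquad k_\phi(\rho)=\sum_n\hat\phi_n^2\rho^n .$$
If $\phi'$ is bounded, then $k_\phi'=k_{\phi'}$. A bounded nonconstant $\phi$ is not a polynomial, so infinitely many $\hat\phi_n$ are nonzero.

**(F3) Gaussian matrices** (Tropp, 2012, Theorem 1.5, integrated). For a centered Gaussian $a\times b$ matrix $\Gamma$, put
$$v(\Gamma)^2=\max\big(\|\mathbb E\Gamma\Gamma^\top\|,\|\mathbb E\Gamma^\top\Gamma\|\big).$$
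Then $(\mathbb E\|\Gamma\|^p)^{1/p}\le C\sqrt p\,v(\Gamma)$ for $p\ge1+\log(a+b)$. The functional $v$ is a seminorm, and for vectors $v(\Gamma)^2=\mathbb E|\Gamma|^2$.

**(F4) Positive sums** (Tropp, 2012, Theorems 1.1 and 1.4). Let $X$ be a sum of independent $a\times a$ matrices, each between $0$ and $\beta I$. With probability at least $1-2ae^{-s}$,
$$\|X-\mathbb EX\|\le C\big(\sqrt{\beta s\|\mathbb EX\|}+\beta s\big).$$
Also, $\lambda_{\min}(X)\ge\frac12\lambda_{\min}(\mathbb EX)$ with probability at least $1-a\exp(-\lambda_{\min}(\mathbb EX)/8\beta)$.

**(F5) Decoupling** (de la Peña and Montgomery-Smith, 1995). Let $(X_k)$ be independent, let $(\tilde X_k)$ be an independent copy, and let the functions $\phi_{kl}$ take values in a normed space. Then
$$\mathbb P\Big(\Big\|\sum_{k\ne l}\phi_{kl}(X_k,X_l)\Big\|\ge s\Big)\le C\,\mathbb P\Big(\Big\|\sum_{k\ne l}\phi_{kl}(X_k,\tilde X_l)\Big\|\ge s/C\Big).$$

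**(F6) Restricted norms** (Rudelson and Vershynin, 2008, Lemma 3.8). Let $\varrho(X)$ be the largest norm of a principal submatrix of $X$ of order at most $d$. If $v_1,\dots,v_d\in\mathbb R^N$ have entries bounded by $K$, then for independent random signs
$$\mathbb E\,\varrho\Big(\sum_k\pm v_kv_k^\top\Big)\le CK\sqrt d\,(\log N)^2\,\varrho\Big(\sum_kv_kv_k^\top\Big)^{1/2}.$$

**Lemma 1.** If (U1) holds and $d\ge4A^5$, then $\|G^{\circ n}-I\|\le1/2$ for $n\ge5$. If (U2) holds, then $\|G\|\le Ad$, and for all $a\in\mathbb R^N$,
$$\|U\,\mathrm{diag}(a)U^\top\|\le A\Big(|a|_\infty+\frac{|a|_1}d\Big)\le2A|a|,\qquad\|U\,\mathrm{diag}(a)\|^2\le A\Big(|a|_\infty^2+\frac{|a|^2}d\Big).\tag{2}$$

*Proof.* The off-diagonal absolute row sums of $G^{\circ n}$ are at most $d^2(A/d)^{5/2}\le1/2$. Splitting the columns into at most $d$ groups of size at most $d$ bounds $\|G\|$.

For (2) we may assume $a\ge0$. Then $a/\max(|a|_\infty,|a|_1/d)$ is a convex combination of indicators of sets of size at most $d$, and (U2) applies to each. The last inequality is the first one applied to $a\circ a$. ∎

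For a smooth matrix function $X$ on $\mathbb R^P$, let $\partial X(\omega)$ be its derivative at the point $\omega$ in an independent standard Gaussian direction. The next lemma adapts the rotation argument of Maurey and Pisier (Pisier, 1986); compare Huang and Tropp (2021). It asks for a derivative bound only where the earlier quantities are already controlled.

**Lemma 2.** Let $\mathcal O$ be a finite group of orthogonal maps of $\mathbb R^P$, and let $\omega$ be standard Gaussian. Let $X_1,\dots,X_n$ be smooth matrix functions with dimensions at most $D$. Suppose that for each $j$:

1. $v(\partial X_j)\le v_0$ at every point where $\|X_i\|\le1$ for all $i<j$;
2. either $\sum_{O\in\mathcal O}X_j(O\,\cdot)\equiv0$, or $\mathbb P(\|X_j(\omega)\|>1/2)\le\delta/n$.

If $v_0\le c/\sqrt{\log(2nD|\mathcal O|/\delta)}$, then $\max_j\|X_j(\omega)\|\le1$ with probability at least $1-2\delta$.

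*Proof.* Let $\omega'$ be an independent copy of $\omega$. Consider the arcs
$$\omega_O(\phi)=O\omega\cos\phi+\omega'\sin\phi,\qquad 0\le\phi\le\pi/2 .$$
At each $\phi$, position and velocity are independent standard Gaussians. By (F3) and Minkowski's inequality,
$$I_{j,O}=\int_0^{\pi/2}\Big\|\frac{d}{d\phi}X_j(\omega_O(\phi))\Big\|\,1\{v(\partial X_j(\omega_O(\phi)))\le v_0\}\,d\phi$$
has $L^p$ norm at most $C\sqrt p\,v_0$. Take $p=1+\log(2nD|\mathcal O|/\delta)$ and use Markov's inequality. With probability at least $1-2\delta$, all $I_{j,O}$ are at most $1/4$, and $\|X_j(\omega')\|\le1/2$ for every $j$ of the second kind in condition 2.

On this event we prove by induction on $j$ that $\|X_j\|\le1$ on every arc. By the induction hypothesis the indicator equals one. So on every arc $X_j$ stays within $1/4$ of its value at the common endpoint $\omega'$. For $j$ of the first kind, averaging over the starting points $O\omega$ gives $\|X_j(\omega')\|\le1/4$. In both cases $\|X_j\|\le3/4$ on every arc. ∎

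## B Minimum distance and depth: proof of Theorem 1

In this section $X\lesssim Y$ means $X\le\Lambda^CY$. "With high probability" means with probability at least $1-Ce^{-10\Lambda}$, given the previous layers. We use $O(N^2L)$ such events, so they all hold with probability at least $1-\delta$.

Put $\kappa=\sqrt{\Lambda/d}$. The hypothesis on $N$ gives $C\kappa\le N^{-1/5}$. Let $z=1+k_\sigma(1)>1$ and
$$R(\rho)=\frac{\rho+k_\sigma(\rho)}z=\sum_{n\text{ odd}}b_n\rho^n .$$
By (F2), the $b_n$ are nonnegative and sum to one, $b:=\sum_{n\ge5}b_n>0$, $R'(1)=\chi$, and $R''(1)<\infty$.

### B.1 Pairs of points

**Lemma 3.** Let $u,u'$ be unit vectors with $u\cdot u'=\rho$. Let $a,a'$ be their images under a fresh layer before normalization. With high probability,
$$\big||a|^2-z\big|\le C\kappa,\qquad|\tau(a)\cdot\tau(a')-R(\rho)|\le C\kappa(1-\rho).$$

*Proof.* Let $\Delta=|u-u'|$. For a Gaussian row $w$, the variable $\sigma(w\cdot u)-\sigma(w\cdot u')$ is centered with subgaussian norm at most $C\Delta$. The variable $\sigma(w\cdot u)+\sigma(w\cdot u')$ is centered and bounded. Expanding in the $d$ independent rows, Bernstein's inequality gives the first claim, and also
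$$\big||a-a'|^2-2z(1-R(\rho))\big|\le C\kappa\Delta^2,\qquad|(a-a')\cdot(a+a')|\le C\kappa\Delta .$$
The second claim follows from $1-R(\rho)\le\chi(1-\rho)$ and the identity
$$|\tau(a)-\tau(a')|^2=\frac{|a-a'|^2-(|a|-|a'|)^2}{|a||a'|}.\qquad∎$$

The same proof applies to the linear map $V_0$, with $R(\rho)=\rho$. The map $x\mapsto\tau(x,1)$ is bi-Lipschitz on the unit ball, and its values have nonnegative inner products.

Fix $i\ne j$, and write $\rho_\ell=u_\ell(x_i)\cdot u_\ell(x_j)$ and $q_\ell=1-\rho_\ell$. Then $\rho_0\ge-1/2$, and $q_0$ is within constant factors of $|x_i-x_j|^2$. By Lemma 3,
$$(\chi-C\kappa-Cq_\ell)\,q_\ell\le q_{\ell+1}\le(\chi+C\kappa)\,q_\ell.\tag{3}$$

Choose a small constant $q_*$. While $q_\ell\le q_*$, the sequence grows by a factor of at least $\sqrt\chi$, so its partial sums are bounded. Hence $q_\ell\ge ch_{\min}^2(\chi-C\kappa)^\ell$ during this phase. So $q_\ell$ first exceeds $q_*$ at some $\ell\le(1+N^{-1/5})L_*+C$, and at that layer $|\rho_\ell|\le1-q_*$.

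On this range $|R(\rho)|\le\vartheta|\rho|$, where $\vartheta=R(1-q_*)/(1-q_*)<1$. Thus $|\rho_{\ell+1}|\le\vartheta|\rho_\ell|+C\kappa$, and the range is preserved. After $C\log N$ further layers we have $|\rho_\ell|\le C\kappa$ at every layer, which is (U1).

Lemma 3 also gives $|u_{\ell+1}|_\infty\le(|u_\ell|_\infty+M/\sqrt d)/\sqrt{z-C\kappa}$. Since $z>1$, all entries of all features are at most $C/\sqrt d$ once $\ell\ge C\log N$.

### B.2 Clusters

Condition on a layer $U$ beyond those of B.1, and let $U',G'$ refer to the next layer. Let $U_k\in\mathbb R^N$ be the $k$th row of $U$ and $\omega_k$ the $k$th row of the new weights. Define
$$s_k=\sigma(U^\top\omega_k),\qquad v_k=z^{-1/2}(U_k+d^{-1/2}s_k),\qquad F=\sum_{k=1}^dv_kv_k^\top .$$
The $v_k$ are independent and $|v_k|_\infty\le C/\sqrt d$. We have $\mathbb EF=R:=\sum_nb_nG^{\circ n}$. Also $G'=DFD$, with $D$ diagonal and $\|D-I\|\le C\kappa$.

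By (F1) and Lemma 1, $\varrho(R)\le(1-b)\varrho(G)+2$. Let $Y=\varrho(F-R)$ and $p=10\Lambda$. Symmetrization, Kahane's inequality and (F6) give
$$\|Y\|_{L^p}\lesssim\big(\varrho(R)+\|Y\|_{L^p}\big)^{1/2}.$$
By Markov's inequality, $Y\lesssim1+\sqrt{\varrho(R)}$ with high probability. Therefore $x=\varrho(G)$ and $x'=\varrho(G')$ satisfy
$$x'\le(1-c)x+\Lambda^C(1+\sqrt x).\tag{4}$$
Starting from $x\le N$, this gives $x\lesssim1$ at every layer after $C\log N$ more steps. This is (U2), and from then on $\|G\|\lesssim d$.

### B.3 Quadratic functions

We now work beyond the layers of B.2. Let $\|X\|_*=\|T^{-1/2}XT^{-1/2}\|$, so that $\|X\|_*\le\|X\|$ and $\|\mathbf 1\mathbf 1^\top\|_*\le d$. We prove (4) for $x=\|G^{\circ2}\|_*$, which yields (U3).

*The mean.* By (U1), $\|G^{\circ n}\|\lesssim1$ for $n\ge4$. Hence $\|R^{\circ2}\|_*\le b_1^2x+\Lambda^C$, and $b_1<1$. Odd moments of $s_k$ vanish, so a direct computation gives
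$$\mathrm{Var}(F_{ij})=\frac{2k_\sigma(1)+2\rho k_\sigma(\rho)+k_{\sigma^2}(\rho)-k_\sigma(\rho)^2}{z^2d},\qquad\rho=G_{ij}.$$
The numerator is a power series with absolutely summable coefficients. Therefore
$$\|\mathbb EF^{\circ2}-R^{\circ2}\|_*\le C\big(\|\mathbf 1\mathbf 1^\top\|_*+\|G\|\big)/d\lesssim1 .$$

*The fluctuation.* We claim that $\|F^{\circ2}-\mathbb EF^{\circ2}\|_*\lesssim1+\sqrt x$ with high probability. Bounds in $\|\cdot\|_*$ come from (F4) after conjugation by $T^{-1/2}$. Write
$$F^{\circ2}=\sum_{k,l}(v_k\circ v_l)(v_k\circ v_l)^\top .$$
The terms with $k=l$ are independent and have norm at most $CN/d^2\le C$. Their total mean is $\preceq\mathbb EF^{\circ2}$. So (F4) bounds their deviation as claimed.

For the centered terms with $k\neq l$, (F5) lets us replace $v_l$ by an independent copy. The decoupled sum is $F\circ\tilde F$ minus its terms with $k=l$. Those terms are handled as above, since their total mean is $\preceq R^{\circ2}$.

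It remains to compare $F\circ\tilde F$ with $R^{\circ2}$. For fixed $X\succeq0$ with $\|X\|\lesssim d$, the sum $X\circ F=\sum_k\mathrm{diag}(v_k)X\,\mathrm{diag}(v_k)$ has terms of norm $\lesssim1$. So with high probability
$$\|X\circ(F-R)\|_*\lesssim1+\|X\circ R\|_*^{1/2}.$$
We have $\|R\|\le\|G\|\lesssim d$, and (F4) gives $\|F\|,\|\tilde F\|\lesssim d$. Apply the last display to $\tilde F$ with $X=R$, and then to $F$ with $X=\tilde F$. This proves the claim.

*The normalization.* We have $G'^{\circ2}=D^2F^{\circ2}D^2$, and $\|F^{\circ2}\|\lesssim d$ by (F1). Hence
$$\|G'^{\circ2}\|_*^{1/2}\le\|F^{\circ2}\|_*^{1/2}+\|F^{\circ2}\|^{1/2}\|D^2-I\|\le\|F^{\circ2}\|_*^{1/2}+\Lambda^C .$$
The three estimates together give (4).

### B.4 No missing direction

One more layer suffices, and we take it to be the last. The $s_k$ are centered with covariance $\Sigma=\sum_n\hat\sigma_n^2G^{\circ n}$. By Lemma 1, $\Sigma\succeq c_0I$ for a constant $c_0>0$, and $\mathrm{tr}\,\Sigma\le M^2N$.

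Let $P$ be the orthogonal projection onto the intersection of $\ker U$ with the spectral subspace of $\Sigma$ for eigenvalues at most $4M^2$. Its rank is at least $N-d-N/4\ge N/2$. The vectors $\zeta_k=Ps_k$ have covariance $\preceq4M^2I$, and $\mathbb E|\zeta_k|^2\ge c_0N/2$. They are Lipschitz in $\omega_k$ with constant $\lesssim\sqrt d$. So with high probability $|\zeta_k|^2\ge c_0N/4$ for all $k$.

Let $\Xi$ have rows $\zeta_k$, and let $\tilde\Xi$ be an independent copy. By (F4), $\|\tilde\Xi\|\lesssim d$ with high probability. Given such a $\tilde\Xi$, the variable $|\tilde\Xi\zeta_k|$ has second moment at most $CdN$ and Lipschitz constant $\lesssim d^{3/2}$. Hence $|\tilde\Xi\zeta_k|^2\lesssim d^3$ for all $k$, with high probability.

Apply (F4) to the matrices $(\tilde\Xi\zeta_k)(\tilde\Xi\zeta_k)^\top$, truncated at this level. Their total mean has norm at most $4M^2d\|\tilde\Xi\|^2\lesssim d^3$. Thus $\|\Xi\tilde\Xi^\top\|\lesssim d^{3/2}$, and the same bound holds for its off-diagonal part. By (F5) it also holds for the off-diagonal part of $\Xi\Xi^\top$.

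Since $N\ge\Lambda^C$, we conclude that $\Xi\Xi^\top\succeq(c_0N/8)I$. Finally $PU^\top=0$, so
$$|U'^\top a|\ge cd^{-1/2}|\Xi^\top a|\ge c\sqrt d\,|a|\qquad\text{for all }a\in\mathbb R^d .$$
This is (U4), and Theorem 1 is proved. ∎

## C Optimization: proof of Theorems 2 and 3

Since $\sigma$ is odd, the substitution $w_k\mapsto a_kw_k$ lets us assume $a_k=1$. In this section $X\lesssim Y$ means $X\le A^CY$, uniformly in all indices. These exponents never depend on the constant in the hypotheses of Theorem 2, which is chosen last. Thus $1/d$ and $\varepsilon:=\sqrt{d/m}$ are smaller than every power of $1/A$ that occurs. Set
$$t_*=\lceil A^2/\eta\rceil,\qquad\theta=1-A^{-4},\qquad\nu_t=1+\sqrt d\,\theta^t .$$
Then $\eta\sum_{t\le t_*}\nu_t\lesssim1$.

### C.1 Notation and a variance estimate

Let $\sigma_n=A^{-2n}\sigma^{(n)}$. Then $\sigma_n'=A^2\sigma_{n+1}$, and $|\sigma_n|\le Me^{-n}$ for $n\le2A$. Let $\bar n=\lceil A\rceil+2$.

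Put $Y_n=\sigma_n(WU)\in\mathbb R^{m\times N}$. Its rows are $Y_{n,k}$ and their average is $p_n\in\mathbb R^N$. The superscript $c$ means that the average row has been subtracted. Define
$$(\Pi_n,Q_n)=\begin{cases}(I,\;I)&n\text{ even},\\(I-\mathbf 1\mathbf 1^\top/N,\;T^{-1/2})&n\text{ odd}.\end{cases}$$

For $Y\in\mathbb R^{m\times N}$, let $B[Y]\in\mathbb R^{md\times N}$ have blocks $m^{-1/2}U\,\mathrm{diag}(Y_k)$. For $\xi=(\xi_k)\in\mathbb R^{md}$, let $S\xi=m^{-1/2}\sum_k\xi_k$. Then $SS^\top=I$, and
$$B[Y_n]=B[Y_n^c]+S^\top U\,\mathrm{diag}(p_n),\qquad SB[Y_n^c]=0.\tag{5}$$

The Jacobian of $\sqrt m\,p_n$ with respect to $W$ is $A^2B[Y_{n+1}]^\top$. By the mean value theorem and (2), applied to each block, it is Lipschitz in $W$ with constant $\lesssim m^{-1/2}$. In particular the Jacobian of $r$ is $J=A^2B[Y_1]^\top$, and we put $J^c=A^2B[Y_1^c]^\top$.

The gradient is $g=J^\top r$. The Hessian is $J^\top J+H$, where $H$ is block diagonal with blocks
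$$H^{(k)}=A^4m^{-1/2}\,U\,\mathrm{diag}(Y_{2,k}\circ r)U^\top .$$
Let $\Phi_t$ be the Jacobian of $W_t$ with respect to $W_0$, so that
$$\Phi_{t+1}=(I-\eta J_t^\top J_t-\eta H_t)\Phi_t.\tag{6}$$

**Lemma 4.** Let $P\in\mathbb R^{m\times N}$ have entries bounded by $2M$ and columns of norm at most $\pi\sqrt m$. Let $\zeta=(\zeta_k)$ be a centered Gaussian vector with $\mathrm{Cov}(\zeta)\preceq16I$ and $\mathrm{Cov}(\zeta_k)\preceq\beta^2I$. Let $\Gamma=\Gamma(P,\zeta)$ have rows $P_k\circ U^\top\zeta_k$. For $Q\in\{I,T^{-1/2}\}$,
$$v(\Gamma)\lesssim d+\beta\pi\sqrt{md},\qquad v(B[\Gamma]Q)\lesssim\varepsilon+\beta\Big(\pi+\frac{\|PQ\|}{\sqrt{md}}\Big).$$
The same bounds hold for $\Gamma^c$.

*Proof.* Second moments increase with the covariance of $\zeta$, so for the left products we may take $\mathrm{Cov}(\zeta)=16I$. Then $\mathbb E\Gamma\Gamma^\top$ is diagonal with entries at most $CN$. Likewise $\mathbb EB[\Gamma]B[\Gamma]^\top$ is block diagonal with blocks $\preceq CUU^\top/m$.

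For the right products, (F1) and (U3) give
$$\mathbb E\Gamma^\top\Gamma\preceq\beta^2G\circ(P^\top P)\preceq\beta^2\pi^2m\|G\|\,I,$$
$$\mathbb EB[\Gamma]^\top B[\Gamma]\preceq\frac{\beta^2}mG^{\circ2}\circ(P^\top P)\preceq A\beta^2\Big(\pi^2I+\frac{P^\top P}{md}\Big).$$
Centering multiplies $\Gamma$ and $B[\Gamma]$ on the left by orthogonal projections, which cannot increase $v$. ∎

### C.2 Control of the trajectory

**Proposition 1.** With probability at least $1-\delta/2$, we have $|r_0|\lesssim d$ and $\eta\sum_{t\le t_*}\|H_t\|\le1$, and for all $t\le t_*$,
$$|W_t-W_0|\lesssim d,\qquad\|J_t^c-J_0^c\|\lesssim\varepsilon .$$

*Proof.* Let $G^i$ be the $i$th column of $G$ with its $i$th entry set to zero. We apply Lemma 2, with $\delta/4$ in place of $\delta$, to the following functions of $W_0$. Types 1–8 are included for every $t\le t_*$, every sample $i$ and every neuron $k$.

| Type | Quantity | Scale |
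|---|---|---|
| 0 | $p_{n,i}(0)-\mathbb E\sigma_n(\gamma)$, for $n\le\bar n$ | $m^{-1/2}$ |
| 1 | $Y_n^c$, for $n\le\bar n$ | $\sqrt{md}$ |
| 2 | $B[Y_n^c]Q_{n+1}$, for $n<\bar n$ | $1$ |
| 3 | $Y_1^c(G^i\circ r)$ | $\sqrt{md}\,\nu_t$ |
| 4 | $Y_{4,k}^c\cdot r$ | $d^{3/2}$ |
| 5 | $U(Y_{3,k}^c\circ r)$ | $d\,\nu_t$ |
| 6 | $U\,\mathrm{diag}(Y_{2,k}^c\circ r)U^\top$ | $\sqrt d\,\nu_t$ |
| 7 | $Y_2^c(t)-Y_2^c(0)$ | $d$ |
| 8 | $B[Y_1^c(t)-Y_1^c(0)]$ | $\varepsilon$ |

Type 0 comes first. The rest are ordered by time, and then by type. A quantity of type $j$ is *controlled* if its norm is at most $A^{e_j}$ times its scale, and we normalize it by this threshold.

The group $\mathcal O$ consists of the cyclic shifts of the neurons. GD commutes with these shifts and $r_t$ is invariant under them. Hence types 1–8 sum to zero over $\mathcal O$. For type 0, Hoeffding's inequality gives the other alternative of condition 2, and $v(\partial X)\le MA^2m^{-1/2}$ everywhere. We take $e_0=4$.

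Now fix a quantity $X$ of type $j\ge1$ at time $t$, and a point $W_0$ at which all earlier quantities are controlled. We show that $v(\partial X)\lesssim$ its scale, with an exponent depending only on $e_0,\dots,e_{j-1}$. We define $e_j$ to be that exponent plus one. Lemma 2 then applies with $v_0=1/A$, because there are $m^{O(1)}$ quantities, each of dimension $m^{O(1)}$.

Quantities of type at least $j$ from earlier times enter only through the following statement. It contains no exponent, so the choice of the $e_j$ is not circular.
$$\|\Phi_s\|\le3\quad\text{and}\quad|\Pi_np_n(s)|\le\sqrt d\qquad\text{for all }s\le t,\ n\le\bar n.\tag{$I_t$}$$
For $n\ge A$ the second inequality is automatic, since $|\sigma_n|\le Me^{-A}$. Oddness gives $\mathbb E\sigma_n(\gamma)=0$ for even $n$, so type 0 implies $(I_0)$. We assume $(I_t)$ below. Steps 4 and 6 derive $(I_{t+1})$ from control at times up to $t$.

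We write $\xi$ for the Gaussian direction and $\zeta=\Phi_t\xi$. Then $\partial Y_n=A^2\Gamma(Y_{n+1},\zeta)$ and $\partial r=J_t\Phi_t\xi$.

**Step 1: descent.** Type 0 gives $|r_0|_\infty\lesssim1$, so $|r_0|\lesssim d$. Everywhere, $\|J\|^2\le M^4Ad$, and $\|H\|\lesssim|r|/\sqrt m$ by (2).

If $|r_s|\le|r_0|$, then $|r|\le2|r_0|$ on the segment $[W_s,W_{s+1}]$. On this segment $\|H\|\lesssim\sqrt d$, so the Hessian has norm at most $1/\eta$. By induction, for all $s$,
$$\mathcal L_{s+1}\le\mathcal L_s-\tfrac\eta2|g_s|^2.\tag{7}$$
Write $\Delta_s=W_{s+1}-W_s$. Summing (7) and using Cauchy–Schwarz,
$$|r_s|\lesssim d,\qquad\sum_s|\Delta_s|^2\lesssim d,\qquad\sum_{s\le t_*}|\Delta_s|\lesssim d.\tag{8}$$

Let $c_s$ be the average of all entries of $\sigma'(W_sU)$. For $s\le t_*$,
$$|c_s-c_0|\le C\|U\||W_s-W_0|/\sqrt{mN}\lesssim\varepsilon .$$
Together with type 0, this gives $|c_s|\ge|c_\sigma|/2$.

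**Step 2: types 1 and 2.** Lemma 4 with $\beta=3$ gives the bound for type 1. Since $|T^{-1/2}\mathbf 1|\le\sqrt d$, statement $(I_t)$ gives $|Q_np_n|\lesssim\sqrt d$. So control of type 1 gives $\|Y_nQ_n\|\lesssim\sqrt{md}$, and Lemma 4 gives the bound for type 2. Control of type 2 means that
$$|B[Y_n^c]a|\lesssim|a|\quad(n\text{ odd}),\qquad|B[Y_n^c]a|\lesssim|a|+\frac{|\mathbf 1\cdot a|}{\sqrt d}\quad(n\text{ even}).\tag{9}$$
Moreover, (2) and $(I_t)$ give
$$\|U\,\mathrm{diag}(\Pi_np_n)\|\lesssim1.\tag{10}$$

**Step 3: the common shift relaxes quickly.** By (5), (9) and (10),
$$J_s=c_sU^\top S+E_s,\qquad\|E_s\|\lesssim1 .$$
On $[W_s,W_{s+1}]$ the Jacobian changes by $\lesssim|\Delta_s|/\sqrt m\lesssim1$. Hence, throughout this segment, the Hessian differs from $c_s^2S^\top UU^\top S$ by $\lesssim\sqrt d$ in norm. By (U4),
$$\|I-\eta c_s^2UU^\top\|\le1-2A^{-4}.$$

Let $q_s=Sg_s=A^2U(p_1\circ r_s)$. By (5) and (9), $|g_s|\le|q_s|+A^Cd$. Integrate the Hessian over the segment and apply $S$. This gives
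$$|q_{s+1}|\le(1-2A^{-4})|q_s|+A^Cd^{-1/2}(|q_s|+d)\le\theta|q_s|+A^C\sqrt d .$$
Since $|q_0|\lesssim d^{3/2}$, we obtain
$$|q_s|\lesssim d^{3/2}\theta^s+\sqrt d,\qquad\eta\sum_{s\le t}|q_s|\lesssim\sqrt d.\tag{11}$$

Applying $S$ to (6) in the same way gives $\|S\Phi_{s+1}\|\le\theta\|S\Phi_s\|+A^Cd^{-1/2}$. Hence $\|S\Phi_s\|\lesssim\theta^s+d^{-1/2}$. Also $|q_s-c_sUr_s|\lesssim d$, by (10). Therefore
$$|Ur_s|\lesssim d\,\nu_s,\qquad\|J_s\Phi_s\|\lesssim\nu_s.\tag{12}$$

**Step 4: the averages.** Let $n<A$. By Taylor's formula and (5),
$$\sqrt m\,\big(p_n(s+1)-p_n(s)\big)=A^2B[Y_{n+1}^c]^\top\Delta_s-\eta A^2\,p_{n+1}\circ U^\top q_s+\mathrm{rem}_s,$$
where $|\mathrm{rem}_s|\lesssim|\Delta_s|^2/\sqrt m$. By (9), $\|B[Y_{n+1}^c]\Pi_n\|\lesssim1$ for both parities of $n$. Sum over $s$, using (8), (11) and $\|U\|\lesssim\sqrt d$. For $s\le t+1$ this gives
$$|\Pi_n(p_n(s)-p_n(0))|\lesssim d/\sqrt m=\varepsilon\sqrt d.\tag{13}$$
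Type 0 gives the same bound for $|\Pi_np_n(0)|$. This proves the second half of $(I_{t+1})$.

**Step 5: type 3 and individual samples.** Put $a=G^i\circ r$. Before centering, the $k$th entry of the derivative is
$$(Y_{1,k}\circ G^i)\cdot\partial r+A^2\,\zeta_k\cdot U(Y_{2,k}\circ a).$$
Since $|G^i|\lesssim\sqrt d$, (12) gives $v(\partial X)\lesssim\sqrt{md}\,\nu_t+\sqrt m\,|B[Y_2]a|$.

By (U1), $|a|\lesssim\sqrt d$. By (12), $|\mathbf 1\cdot a|=|u_i\cdot Ur-r_i|\lesssim d\nu_t$. So (5), (9) and (10) give $|B[Y_2]a|\lesssim\sqrt d\,\nu_t$. This is the bound for type 3.

To use it, write $\psi=Y_1^c(G^i\circ r)$ at time $s$. The GD update gives
$$(\Delta_su_i)_k=-\frac\eta{\sqrt m}\Big(A^2Y^c_{1,ki}\,r_i+A^2\psi_k+u_i\cdot q_s\Big).\tag{14}$$
Let $\mu_s\in[0,M^4]$ be the variance over $k$ of $\sigma'(w_k\cdot u_i)$. Multiply (14) by $m^{-1/2}\sigma'(w_k\cdot u_i)$ and sum over $k$. With Taylor's formula this yields
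$$|r_i(s+1)-(1-\eta\mu_s)r_i(s)|\lesssim\eta\sqrt d\,\nu_s+\eta|q_s|+|\Delta_s|^2/\sqrt m .$$
The factor $1-\eta\mu_s$ lies in $[0,1]$, so the action of sample $i$ on itself never amplifies its residual. Summing over $s$, and then summing (14), we get
$$|r_t|_\infty\lesssim\sqrt d,\qquad|(W_t-W_0)u_i|\lesssim\sqrt d=\varepsilon\sqrt m.\tag{15}$$

**Step 6: types 4–6 and the Hessian.** Since $v$ is a seminorm, centering costs at most a factor of two. We therefore differentiate the uncentered quantities. For each type we then add back the average over neurons.

*Type 4.* The derivative is $Y_{4,k}\cdot\partial r+A^2\zeta_k\cdot U(Y_{5,k}\circ r)$. Hence $v\lesssim d\nu_t+d^{3/2}\lesssim d^{3/2}$. Since $|p_4\cdot r|\lesssim d^{3/2}$, control of type 4 gives
$$|Y_{4,k}\cdot r|\lesssim d^{3/2}.$$

*Type 5.* With $a=Y_{4,k}\circ r$, the derivative is $U(Y_{3,k}\circ\partial r)+A^2U\,\mathrm{diag}(a)U^\top\zeta_k$. By (12) and (U3),
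$$v^2\lesssim N\nu_t^2+a^\top G^{\circ2}a\lesssim N\nu_t^2+|a|^2+(\mathbf 1\cdot a)^2/d\lesssim d^2\nu_t^2 .$$
By (10) and (12), $|U(p_3\circ r)|\lesssim d\nu_t$. So control of type 5 gives
$$|U(Y_{3,k}\circ r)|\lesssim d\nu_t .$$

*Type 6.* With $a=Y_{3,k}\circ r$, the derivative is
$$U\,\mathrm{diag}(Y_{2,k}\circ\partial r)U^\top+A^2U\,\mathrm{diag}(a\circ U^\top\zeta_k)U^\top .$$
By (F1), (U3), (2) and (15),
$$\begin{aligned}v^2&\lesssim\nu_t^2\|U\|^2+\|U\,\mathrm{diag}(a)G^{\circ2}\mathrm{diag}(a)U^\top\|\\&\lesssim d\nu_t^2+\|U\,\mathrm{diag}(a)\|^2+|Ua|^2/d\;\lesssim\; d\nu_t^2 .\end{aligned}$$
By (2), the average satisfies
$$\|U\,\mathrm{diag}(p_2\circ r)U^\top\|\lesssim|r|_\infty+|p_2||r|/d\lesssim\sqrt d .$$
So control of type 6 gives
$$\|H_t\|\lesssim\varepsilon\nu_t.\tag{16}$$
Thus $\eta\sum_{s\le t}\|H_s\|\lesssim\varepsilon$, and this sum is at most one. Since $\|I-\eta J^\top J\|\le1$, (6) gives $\|\Phi_{t+1}\|\le e<3$. This completes the proof of $(I_{t+1})$.

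**Step 7: types 7 and 8.** Each block of $J^\top$ has norm $\lesssim\varepsilon$. By (6), (12) and (16), the $k$th block row of $\Phi_t-I$ therefore has norm $\lesssim\varepsilon\eta\sum_{s<t}\nu_s\lesssim\varepsilon$. Write
$$A^{-2}\,\partial\big(Y_n(t)-Y_n(0)\big)=\Gamma\big(Y_{n+1}(t),\,\zeta-\xi\big)+\Gamma\big(Y_{n+1}(t)-Y_{n+1}(0),\,\xi\big).$$
In Lemma 4, the first term has $\beta\lesssim\varepsilon$ and $\pi\le M$. The second has $\beta=1$, and $\pi\lesssim\varepsilon$ by (15).

For $n=2$ this gives $v\lesssim d+\varepsilon\sqrt{md}=2d$, which is the bound for type 7. Control of type 7 and (13) give $\|Y_2(t)-Y_2(0)\|\lesssim\varepsilon\sqrt{md}$. Step 2 gives $\|Y_2(t)\|\lesssim\sqrt{md}$. So for $n=1$ the second bound of Lemma 4 gives $v\lesssim\varepsilon$, which is the bound for type 8.

Lemma 2 now shows that all quantities are controlled with probability at least $1-\delta/2$. The proposition follows from (8), (16) and type 8. ∎

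### C.3 Lower bound of the gradient

For $a\in\mathbb R^N$, let $\phi_k=U(\sigma'(U^\top w_k)\circ a)$ at initialization, and let $\bar\phi$ be the average of these vectors. Then
$$|J_0^{c\top}a|^2=\frac1m\sum_k|\phi_k-\bar\phi|^2\ge\frac1{2m}\sum_{k\le m/2}|\phi_{2k-1}-\phi_{2k}|^2 .$$
The right side is the quadratic form of a sum of independent positive semidefinite matrices, each of norm $\lesssim\varepsilon^2$. Let $\alpha_n$ be the Hermite coefficients of $\sigma'$. By (F2) and Lemma 1,
$$\mathbb E|\phi_1-\phi_2|^2=2\sum_{n\ge1}\alpha_n^2\,a^\top G^{\circ(n+1)}a\ge|a|^2\sum_{n\ge4}\alpha_n^2,$$
and the last sum is positive.

By (F4) there is a constant $\lambda>0$ such that $J_0^cJ_0^{c\top}\succeq16\lambda I$ with probability at least $1-\delta/4$. Also $\|W_0\|\le3\sqrt m$ with probability at least $1-\delta/4$. From now on we work on the intersection of these two events with that of Proposition 1. By (5), $JJ^\top\succeq J^cJ^{c\top}$, so
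$$J_tJ_t^\top\succeq9\lambda I\qquad(t\le t_*).\tag{17}$$

### C.4 All times, and slowly moving features

**Lemma 5.** There is a constant $C_3$ with the following property. Let $\tilde W_0=W_0$ and $\tilde U_0=U$. Obtain $\tilde W_{t+1}$ from $\tilde W_t$ by a gradient step computed with unit features $\tilde U_t$, and let $\tilde r_t$ be the residual. Suppose that
$$|\tilde U_{t+1}-\tilde U_t|\le\eta\,m^{-C_3}|\tilde r_t|$$
whenever $\max_{s\le t}\|\tilde W_s\|\le m^2$ and $\eta\sum_{s\le t}|\tilde r_s|\le m^3$. Then $|\tilde r_t|^2\le(1-\lambda\eta)^t|r_0|^2$ for all $t$.

*Proof.* Exponents written $O(1)$ do not depend on $C_3$. For $\|W\|\le m^2$, the residual and its first three derivatives in $(W,U)$ are bounded by $m^{O(1)}$. Also $t_*\le m$.

We first show by induction that $|\tilde W_t-W_t|\le m^{-C_3/2}$ for $t\le t_*$. Under this hypothesis both side conditions hold, because $|\tilde r_s|\le Cd\sqrt m$ always. Hence $|\tilde U_t-U|\le m^{3-C_3}$. Within distance $m^{-C_3/2}$ of $W_t$, the GD map with features $U$ is Lipschitz with constant $1+\eta\|H_t\|+m^{-2}$. Therefore
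$$|\tilde W_{t+1}-W_{t+1}|\le(1+\eta\|H_t\|+m^{-2})|\tilde W_t-W_t|+m^{O(1)-C_3}.$$
By Proposition 1 the accumulated error is $m^{O(1)-C_3}$, which closes the induction. By (17), the perturbed Jacobian satisfies $\tilde J_t\tilde J_t^\top\succeq4\lambda I$ for $t\le t_*$.

Consider any step at which this lower bound and the side conditions hold, and $|\tilde r_t|\le|r_0|$. The proof of (7) applies to $\tilde U_t$, which satisfies (U2) with $2A$. So the update of the head multiplies the loss by at most $1-4\lambda\eta$. The update of the features changes the residual by at most $\eta|\tilde r_t|/m$. Together,
$$|\tilde r_{t+1}|^2\le(1-\lambda\eta)|\tilde r_t|^2.\tag{18}$$

Thus (18) holds up to time $t_*$, and $|\tilde r_{t_*}|\le|r_0|e^{-\lambda A^2/2}\le m^{-C_3}$. As long as (18) continues to hold, the total later motion of $\tilde W$ and $\tilde U$ is at most $m^{O(1)-C_3}$. This preserves the lower bound on the Jacobian and both side conditions. By induction, (18) holds for all $t$. ∎

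**Proof of Theorem 2.** Take $\tilde U_t=U$ in Lemma 5. ∎

**Proof of Theorem 3.** Let $A=\Lambda^{C_1/2}$ with $C_1$ large, and then take $C_2$ large. The head is independent of the body. So Theorem 1 and the events of C.3 hold together with probability at least $1-\delta$, after dividing $\delta$ by a constant. We may also assume that initially $\|V_\ell\|\le3\sqrt d$ for $\ell\ge1$, and, by Lemma 3, that every vector being normalized has length at least one. It remains to check the hypothesis of Lemma 5.

While $\|V_\ell\|\le4\sqrt d$ and these lengths are at least $1/2$, each layer has derivative at most a constant $K_0\ge1$. This holds with respect to both its input and its weights, before and after normalization. Let $K=2K_0$, and measure a perturbation $E$ of the body by
$$|E|_K=\sum_\ell K^{L-\ell+1}|E_\ell|.$$
By the chain rule and continuity along segments, every intermediate vector moves by at most $1/2$ on the convex set $\{|E|_K\le1\}$. So the derivative bounds persist there, and each $u_L(x_i)$ is $1$-Lipschitz for $|\cdot|_K$.

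On this set,
$$|\nabla_{V_\ell}\mathcal L|\le K^{L-\ell+1}M^2\|W\|\sqrt N\,|r| .$$
If $C_2\ge2K^2$ and $\|W\|\le m^2$, one step of the body therefore has $|\cdot|_K$-norm at most $C\eta m^{3-C_2}|r|$. Under the side conditions of Lemma 5, these steps sum to at most $Cm^{6-C_2}\le1$. Each of them moves the feature matrix by at most $C\eta m^{4-C_2}|r|$. For $C_2\ge C_3+7$, Lemma 5 applies and gives the theorem. ∎

## D Lower bound: proof of Theorem 4

Let $x_i,x_j$ be the closest pair in the statement. The upper bound in (3) holds at every depth. Since $\chi^{L_*}=4/h_{\min}^2$, it gives
$$|u_L(x_i)-u_L(x_j)|^2\le Ch_{\min}^2\,\chi^{(1+N^{-1/5})L}\le C\,(h_{\min}/2)^{2(\alpha-N^{-1/5})}.$$
If $\mathcal L\le1/32$, every residual is at most $1/4$ in absolute value. By Cauchy–Schwarz,
$$\tfrac12\le|f(x_i)-f(x_j)|\le M^2\|W\|\,|u_L(x_i)-u_L(x_j)| .$$
This proves the bound on $\|W\|$.

For any head and any unit features, $\|J\|\le M^2\sqrt N$ and $|r|\le(M\sqrt m+1)\sqrt N$. So each step moves $W$ by at most $CN\sqrt m$. With high probability $\|W_0\|\le3\sqrt m$, and then $\|W_t\|\le C(t+1)N\sqrt m$. The bound on the number of steps follows. ∎
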